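# Distributed Simulation of a Binary Symmetric Source: The Sharp Threshold for Being Scalar

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob observe the two components of $n$ samples of a doubly symmetric binary source $\mathsf{DSBS}(p)$, with $0<p<1/2$ fixed. Without communicating, they must output $n$ samples of $\mathsf{DSBS}(p+\delta)$, up to KL divergence $\epsilon$. Berg, Shayevitz, Kim and Wang proved that every such simulation is asymptotically scalar if $\epsilon,\delta=o(1/n)$, and that this can fail if either parameter is $\omega(1/\sqrt n)$. We close this gap. The largest possible total variation distance from a scalar scheme is of order $\min\{1,n\delta+\sqrt{n\epsilon}\}$, so neither $o(1/n)$ condition can be relaxed. The lower bound comes from an exact simulation in which the parties rotate random pairs of bits by a quarter turn. For $\epsilon=0$ and $n\delta\to0$, we prove that every simulation is within $o(n\delta)$ of one built from bit flips and quarter turns, up to relabeling. This identifies the worst-case distance in that regime as $(1+o(1))\,n\delta/(4(1-2p))$ when $n\to\infty$. Finally, if an inverse polynomial divergence is allowed, then already at $\delta=\Theta(1/n)$ some simulations are far from every randomized scheme whose output bits each read $o(n)$ inputs.

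## 1 Introduction and Main Results

Let $(U^n,V^n)$ be $n$ independent samples of a $\mathsf{DSBS}(p)$, that is, of a pair of uniform signs that differ with probability $p$. Alice passes $U^n$ through a kernel $P_A$ on $\{-1,1\}^n$ and obtains $X^n$. Bob independently passes $V^n$ through a kernel $P_B$ and obtains $Y^n$. We call $(P_A,P_B)$ an *$(n,\epsilon,\delta)$-scheme* if
$$D\big(p_{X^nY^n}\,\|\,\mathsf{DSBS}(p+\delta)^{\otimes n}\big)\le\epsilon ,$$
and we call it *exact* if $\epsilon=0$. Throughout, $0<p<1/2$ is fixed and $0\le\delta\le 1/2-p$.

The obvious scheme adds independent noise to each coordinate. We ask how different from it a scheme can be. For two kernels, write
$$\operatorname{dist}(P,Q)=\mathbb E\, d_{\mathsf{TV}}\big(P(\cdot|U^n),Q(\cdot|U^n)\big),$$
where $U^n$ is uniform. Given a permutation $\sigma$ of $[n]$, a kernel is *$\sigma$-scalar* if it has the form $\prod_i q_i(x_i|u_{\sigma(i)})$. Define
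$$\Delta_n(\epsilon,\delta)=\sup_{(P_A,P_B)}\ \inf_{\sigma,Q_A,Q_B}\ \max\{\operatorname{dist}(P_A,Q_A),\operatorname{dist}(P_B,Q_B)\}.$$
The supremum is over $(n,\epsilon,\delta)$-schemes, and $Q_A,Q_B$ range over $\sigma$-scalar kernels.

In this notation, Berg, Shayevitz, Kim and Wang [1, Theorem 3] proved that $\Delta_n\to0$ when $\epsilon,\delta=o(1/n)$. Their quantitative bound is $O\big((n\delta+\sqrt{n\epsilon})^{1/2}\big)$. Their counterexamples require $\epsilon$ or $\delta$ to be $\omega(1/\sqrt n)$. Our first result determines $\Delta_n$ up to a constant factor for all values of the parameters.

**Theorem 1.** *There are $c,C>0$, depending only on $p$, such that for all $n\ge2$, with $z=n\delta+\sqrt{n\epsilon}$,*
$$c\min\{1,z\}\le\Delta_n(\epsilon,\delta)\le C\min\{1,z\}.$$
*If $z>0$, then also $\Delta_n(\epsilon,\delta)\ge1-C/\min\{z,n\}$.*

Thus $\Delta_n\to0$ if and only if both $\epsilon$ and $\delta$ are $o(1/n)$. If either is $\omega(1/n)$, then $\Delta_n\to1$, even when the other is zero.

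The example behind the lower bound lives on two bits. Rotating the square $\{-1,1\}^2$ by a quarter turn flips exactly one bit, and the input determines which one. Independent bit flips amount to a symmetric random walk around the square. The parties can split this walk by direction: if both turn counterclockwise at random times, their relative position moves symmetrically. The output is an exact DSBS, although each party's noise depends strongly on its input.

To state this in general, let $F_i$ flip coordinate $i$, and for $i\neq j$ let $R_{ij}$ be the *quarter turn* $(u_i,u_j)\mapsto(-u_j,u_i)$.

**Definition 1.** A *flip-and-turn scheme* with parameter $t$ is specified by nonnegative rates $\alpha_i,\beta_i,w_{ij}$ satisfying
$$\alpha_i+\beta_i+W_i=t\quad\text{for all } i,\qquad\text{where } W_i=\sum_{j\ne i}(w_{ij}+w_{ji}).$$
For one unit of time, Alice applies $F_i$ at rate $\alpha_i$ and $R_{ij}$ at rate $w_{ij}$. Bob applies $F_i$ at rate $\beta_i$ and $R_{ij}$ at rate $w_{ij}$. All moves are triggered by independent Poisson clocks.

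**Proposition 1.** *A flip-and-turn scheme with parameter $t$ simulates $\mathsf{DSBS}(p+\delta)$ exactly, where $1-2(p+\delta)=(1-2p)e^{-2t}$.*

Our second theorem says that, to first order in $n\delta$, there are no other exact schemes. A *signed permutation* is a permutation of the coordinates followed by a fixed set of flips.

**Theorem 2.** *For every $\zeta>0$ there is $z_0>0$, depending only on $p$ and $\zeta$, with the following property. Let $(P_A,P_B)$ be an $(n,0,\delta)$-scheme with $n\delta\le z_0$. After both outputs are relabeled by a common signed permutation, there is a flip-and-turn $(n,0,\delta)$-scheme $(Q_A,Q_B)$ such that*
$$\operatorname{dist}(P_A,Q_A)+\operatorname{dist}(P_B,Q_B)\le\zeta n\delta .$$
*Moreover, as $n\to\infty$ and $n\delta\to0$,*
$$\Delta_n(0,\delta)=(1+o(1))\,\frac{n\delta}{4(1-2p)} .\tag{1}$$

Given its private randomness, a party in a flip-and-turn scheme applies a signed permutation. One could therefore hope to extend the theorem of [1] by allowing the permutation to be random, or by letting each output read several inputs. Call a kernel *$d$-local* if it is a mixture of deterministic maps in which each output bit depends on at most $d$ input bits. Scalar kernels and flip-and-turn kernels are $1$-local. Our last result shows that even $o(n)$-locality does not move the threshold when the divergence is inverse polynomial.

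**Theorem 3.** *Fix $a>0$ and an integer $k\ge1$. There is $b>0$, depending only on $p,a,k$, such that the following holds for all large $n$. Suppose that either $\epsilon\ge a/n$, or both $\delta\ge a/n$ and $\epsilon\ge n^{-k}$. Then some $(n,\epsilon,\delta)$-scheme satisfies $\operatorname{dist}(P_A,Q)\ge b$ for every $bn$-local kernel $Q$.*

### Related work

The closest work is [1], which introduced this question. We know of no later improvement of either of its two bounds. Our upper bound in Theorem 1 follows its use of the Friedgut–Kalai–Naor theorem [2]. We gain a square by applying that theorem to conditional means, without first fixing the private randomness. The idea of hiding a long parity behind the source noise, which we use for Theorem 3, also comes from the counterexample in [1].

Most work on non-interactive simulation asks which targets can be reached. Witsenhausen [3] and Kamath and Anantharam [4] gave obstructions based on maximal correlation and hypercontractivity. Ghazi *et al.* [5] and De *et al.* [6] studied decidability, and Wang [7] studied the number of source samples needed. Khorasgani *et al.* [8] studied reductions between binary symmetric sources under a security requirement, which is not imposed here.

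Viewing two bits as an element of $\mathbb Z_4$ is the Gray map, familiar from the work of Hammons *et al.* [9] on nonlinear codes. Using hypercontractivity to show that two parties seldom agree on a rare event is also standard; see Bogdanov and Mossel [10].

### Organization

Section 2 collects notation and tools. Section 3 proves Proposition 1 and the lower bounds in Theorem 1. Section 4 proves the upper bound and then refines it, in several steps, to obtain Theorem 2. Section 5 proves Theorem 3, and Section 6 concludes.

## 2 Preliminaries

### 2.1 General Background and Notation

From now on we write $U,V,X,Y$ for the full vectors. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Put
$$\rho=1-2p,\qquad \eta=\delta/\rho,\qquad\lambda=n\eta .$$
The source has correlation $\rho$, and the target has correlation $\rho-2\delta=\rho(1-2\eta)$.

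The noise variables $N_i=U_iV_i$ are i.i.d. with mean $\rho$. The vector $N$ is independent of $(U,X)$, and it is also independent of $(V,Y)$. Note that $\operatorname{dist}(P,Q)$ is the total variation distance between the two joint laws of input and output.

We use Pinsker's inequality in the form $|\mathbb E_Ph-\mathbb E_Qh|\le\sqrt{2D(P\|Q)}$ for $|h|\le1$, and the bound $D\le\chi^2$. We also use the Berry–Esseen theorem: if $\sum_j c_j^2=1$, then the distribution function of $\sum_jc_jU_j$ is within $\max_j|c_j|$ of the standard normal distribution function $\Phi$.

### 2.2 Boolean Functions and Fourier Analysis

Write $f=\sum_S\hat f_Su^S$ for the Fourier expansion of $f:\{-1,1\}^n\to\mathbb R$, and $f^{=1}$ for its degree-one part. Norms are taken under the uniform measure. Let $Tf=\sum_S\rho^{|S|}\hat f_Su^S$, so that $\mathbb E[f(V)|U]=Tf(U)$.

**Lemma 1** (FKN [2]). *If $h$ is $\{-1,1\}$-valued and $\|h-h^{=1}\|_2^2\le s$, then $h$ differs from one of the functions $\pm u_j$ with probability at most a universal constant times $s$.*

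Put $\nu=(1+\rho)/2$ and $\gamma=(1-\nu)/(1+\nu)\in(0,1)$. The hypercontractive inequality [11, Chapter 9] states that $\sum_S\nu^{|S|}\hat f_S^2\le\|f\|_{1+\nu}^2$. We need the following consequence.

**Lemma 2.** *Let $\phi$ be a function of $(U,X)$ and let $\psi$ be a function of $(V,Y)$. Then*
$$|\mathbb E\phi\psi|+\sum_j\big|\mathbb E[\phi\psi(N_j-\rho)]\big|\le C\big(\Pr(\phi\ne0)\Pr(\psi\ne0)\big)^{\gamma/2}\|\phi\|_2\|\psi\|_2 .$$

*Proof.* Let $f=\mathbb E[\phi|U]$ and $g=\mathbb E[\psi|V]$. Conditioning on $(U,V)$ gives
$$\mathbb E\phi\psi=\sum_S\rho^{|S|}\hat f_S\hat g_S,\qquad \mathbb E[\phi\psi(N_j-\rho)]=(1-\rho^2)\sum_{S\ni j}\rho^{|S|-1}\hat f_S\hat g_S .$$
Since $\rho^k+k\rho^{k-1}\le C\nu^k$, the quantity to be bounded is at most $C\sum_S\nu^{|S|}|\hat f_S\hat g_S|$. By Cauchy–Schwarz, hypercontractivity and Jensen's inequality, this is at most $C\|\phi\|_{1+\nu}\|\psi\|_{1+\nu}$. Hölder's inequality gives $\|\phi\|_{1+\nu}\le\Pr(\phi\ne0)^{\gamma/2}\|\phi\|_2$, and likewise for $\psi$. ∎

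## 3 Flip-and-Turn Schemes: The Lower Bounds

### 3.1 Proof of Proposition 1

Identify each bijection of the cube with its permutation matrix. The two kernels are $e^{G_A}$ and $e^{G_B}$, where
$$G_A=\sum_i\alpha_i(F_i-I)+\sum_{i\ne j}w_{ij}(R_{ij}-I),$$
and $G_B$ has $\beta_i$ in place of $\alpha_i$. Let $G=\sum_i(F_i-I)$. The joint probability matrix of $(U,V)$ is $2^{-n}e^{sG}$, where $e^{-2s}=\rho$.

The map $R_{ij}$ flips coordinate $i$ if $u_i=u_j$, and flips coordinate $j$ otherwise. Its inverse $R_{ji}$ makes the opposite choice. Hence $R_{ij}^{\mathsf T}+R_{ij}=F_i+F_j$, and therefore
$$G_A^{\mathsf T}+G_B=tG .$$
Every signed permutation preserves adjacency in the cube and so commutes with $G$. Thus $G$, $G_B$ and $G_A^{\mathsf T}=tG-G_B$ all commute. The joint probability matrix of $(X,Y)$ is then
$$e^{G_A^{\mathsf T}}\,2^{-n}e^{sG}\,e^{G_B}=2^{-n}e^{(s+t)G},$$
which is an i.i.d. DSBS with correlation $\rho e^{-2t}$. ∎

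### 3.2 The Paired Scheme Is Far From Scalar

Let $m=\lfloor n/2\rfloor$. In the *paired scheme*, $w_{2j-1,2j}=t$ for $j\le m$, and $\beta_n=t$ if $n$ is odd. All other rates vanish.

**Lemma 3.** *Let $0<t\le1/2$, and let $P_A$ be Alice's kernel in the paired scheme. For every $\sigma$ and every $\sigma$-scalar kernel $Q$,*
$$\operatorname{dist}(P_A,Q)\ge\tfrac12\,m\,e^{-mt}\sin t\qquad\text{and}\qquad \operatorname{dist}(P_A,Q)\ge1-\frac{400}{nt}.$$

*Proof.* Define
$$\tau_j=\tfrac12(U_{2j-1}X_{2j}-U_{2j}X_{2j-1})\in\{-1,0,1\}.$$
Regard a pair of coordinates as a complex number. Under $P_A$ it is multiplied by $\mathrm i^{\kappa}$, where $\kappa$ is Poisson with mean $t$, and $\mathbb E\,\mathrm i^\kappa=e^{-t}e^{\mathrm it}$. Hence under $P_A$ the pairs are independent, and
$$\mathbb E\tau_j=e^{-t}\sin t\ge t/2,\qquad\mathbb E\tau_j^2\le t,\qquad \mathbb EX_iU_i\ge e^{-t}\cos t\ge1/2 .$$
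Under $Q$, we have $\mathbb EX_iU_i=0$ whenever $\sigma(i)\ne i$. Also under $Q$, the variables $\tau_j$ of the pairs fixed pointwise by $\sigma$ are independent with mean zero, and hence symmetric.

*First bound.* If $\sigma$ moves some $i$, the event $\{X_i=U_i\}$ shows that the distance is at least $1/4$. This exceeds the claimed bound, which is at most $1/(2e)$.

If $\sigma$ is the identity, the events $\{\text{all }\tau_j\ge0\}$ and $\{\text{all }\tau_j\le0\}$ are equally likely under $Q$. Let $q_\pm=\Pr(\tau_j=\pm1)$ under $P_A$, and note that $1-q_+\ge e^{-t}$. Under $P_A$ the probabilities of the two events differ by
$$(1-q_-)^m-(1-q_+)^m\ge m(q_+-q_-)(1-q_+)^{m-1}\ge m\,e^{-mt}\sin t .$$
The distance is at least half of this.

*Second bound.* We may assume $n\ge4$. Let $M$ be the set of coordinates moved by $\sigma$.

Suppose that $|M|\ge n/4$, and consider $\sum_{i\in M}X_iU_i$. Under $P_A$ its mean is at least $|M|/2$ and its variance is at most $2|M|$. Under $Q$ its mean is zero and its variance is at most $3|M|$, because term $i$ is independent of term $j$ unless $j\in\{i,\sigma(i),\sigma^{-1}(i)\}$. Chebyshev's inequality at the threshold $|M|/4$ gives distance at least $1-80/|M|\ge1-320/n$.

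Otherwise $\sigma$ fixes $m'\ge n/8$ pairs pointwise. With sums taken over these pairs, consider the event
$$\Big\{\sum\tau_j\ge m't/4,\ \ \sum\tau_j^2\le2m't\Big\}.$$
By Chebyshev's inequality, it fails under $P_A$ with probability at most $17/(m't)$. Under $Q$, given all the $\tau_j^2$, the nonzero $\tau_j$ are independent uniform signs. So the event has probability at most $32/(m't)$ under $Q$. The distance is at least $1-49/(m't)\ge1-392/(nt)$. ∎

### 3.3 Proof of the Lower Bounds in Theorem 1

Assume $z>0$, and let
$$t_*=\min\Big\{\tfrac12,\ \delta+\sqrt{p(1-p)\epsilon/n}\Big\}.$$
For $t\le t_*$, the paired scheme outputs an i.i.d. $\mathsf{DSBS}(q)$ with $q=p+\rho(1-e^{-2t})/2\le p+t$. If $q\le p+\delta$, Bob adds independent noise to reach $p+\delta$ exactly. If $q>p+\delta$, the divergence from the target is at most
$$\frac{n(q-p-\delta)^2}{p(1-p)}\le\epsilon .$$
In both cases, Alice's kernel is part of an $(n,\epsilon,\delta)$-scheme.

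With $t=\min\{t_*,1/n\}$, the first bound of Lemma 3 gives $\Delta_n\ge nt/12\ge c\min\{1,z\}$. With $t=t_*$, the second gives $\Delta_n\ge1-C/\min\{z,n\}$. ∎

## 4 The Structure of Successful Schemes

We first bound the number of coordinates that any scheme can alter, which completes the proof of Theorem 1. We then determine how an exact scheme can choose these coordinates.

### 4.1 Almost Exact Simulation ($\epsilon\ge0$, $\delta\ge0$)

Let $\epsilon_i=D(p_{X_iY_i}\|\mathsf{DSBS}(p+\delta))$. The target is a product measure, so $\sum_i\epsilon_i\le\epsilon$ (see [1, Lemma 2]).

**Lemma 4.** *If $\delta+\sqrt\epsilon\le c$, there is a signed permutation $\pi$ such that, for all $i$,*
$$\Pr\big(X_i\ne\pi(U)_i\big)+\Pr\big(Y_i\ne\pi(V)_i\big)\le C(\delta+\sqrt{\epsilon_i}).$$

*Proof.* Fix $i$. Let $f=\mathbb E[X_i|U]$ and $g=\mathbb E[Y_i|V]$, and put $s_f=1-\|f^{=1}\|_2^2$ and $s_g=1-\|g^{=1}\|_2^2$. Pinsker's inequality gives $\hat f_\emptyset^2,\hat g_\emptyset^2\le2\epsilon_i$. The Fourier weight of $f$ above degree one is at most $s_f$, and likewise for $g$. Therefore
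$$\rho-2\delta-\sqrt{2\epsilon_i}\le\mathbb EX_iY_i\le\sum_S\rho^{|S|}\frac{\hat f_S^2+\hat g_S^2}2\le2\epsilon_i+\rho-(\rho-\rho^2)\frac{s_f+s_g}2 .$$
It follows that $s_f+s_g\le C(\delta+\sqrt{\epsilon_i})$.

Let $h=\operatorname{sign}f$, with ties broken arbitrarily. Since $\|h-f\|_2^2\le1-\|f\|_2^2$, we have
$$\|h-h^{=1}\|_2^2\le\|h-f^{=1}\|_2^2\le2\|h-f\|_2^2+2\|f-f^{=1}\|_2^2\le2s_f .$$
Also, $\Pr(X_i\ne h(U))=\frac12\mathbb E(1-|f|)\le s_f/2$. By Lemma 1 there are an index $k_i$ and a sign $\theta_i$ such that $\Pr(X_i\ne\theta_iU_{k_i})\le C(\delta+\sqrt{\epsilon_i})$. In the same way, $\Pr(Y_i\ne\theta_i'V_{k_i'})\le C(\delta+\sqrt{\epsilon_i})$ for some $k_i'$ and $\theta_i'$.

Choose $c$ so that these probabilities are at most $\rho/16$ and $2\delta+\sqrt{2\epsilon}\le\rho/4$. Then $\theta_i\theta_i'\,\mathbb EU_{k_i}V_{k_i'}\ge\rho/2$, which forces $k_i=k_i'$ and $\theta_i=\theta'_i$. If $k_i=k_j$ for some $i\ne j$, then $|\mathbb EX_iX_j|\ge3/4$, contradicting Pinsker's bound $|\mathbb EX_iX_j|\le\sqrt{2\epsilon}$. So $i\mapsto k_i$ is a permutation. ∎

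*Proof of the upper bound in Theorem 1.* If $z\ge c$, there is nothing to prove. Otherwise Lemma 4 applies, and the deterministic kernel $\pi$ is scalar. By the union bound and Cauchy–Schwarz,
$$\operatorname{dist}(P_A,\pi)=\Pr(X\ne\pi(U))\le C\sum_i(\delta+\sqrt{\epsilon_i})\le Cz .$$
The same holds for Bob. ∎

### 4.2 Exact Simulation ($\epsilon=0$, $\delta>0$)

Lemma 4 already proves Theorem 2 when $\delta=0$. For the rest of this section, the scheme is exact and $\lambda>0$ is smaller than a suitable constant. Relabel the outputs so that the permutation $\pi$ of Lemma 4 is the identity. This does not change their joint law. Define
$$A_i=\mathbf 1\{X_i\ne U_i\},\qquad B_i=\mathbf 1\{Y_i\ne V_i\},\qquad K=\sum_iA_i,\qquad L=\sum_iB_i .$$
Write $\bar a_i=\mathbb EA_i$ and $\bar b_i=\mathbb EB_i$. Lemma 4 gives $\bar a_i,\bar b_i\le C\eta$, and hence $\mathbb EK,\mathbb EL\le C\lambda$.

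#### 4.2.1 Flips occur one at a time

**Lemma 5.** *We have $\mathbb EA_iB_j\le C\eta^{1+\gamma}$ for all $i,j$, and $\mathbb E[A_iA_j+B_iB_j]\le C\eta^{1+\gamma}$ for $i\ne j$. Moreover,*
$$\mathbb E[K(K-1)+L(L-1)+KL]\le C\lambda^{1+\gamma}.$$

*Proof.* The first claim is immediate from Lemma 2. For the others, put
$$M_i=N_i(A_i+B_i-2A_iB_i),\qquad \xi_{ij}=\mathbb E[N_iA_iB_i(N_j-\rho)],$$
so that $X_iY_i=N_i-2M_i$. Lemma 2, with $\phi=U_iA_i$ and $\psi=V_iB_i$, gives
$$\sum_j|\xi_{ij}|\le C\eta^{1+\gamma}.\tag{2}$$

Let $i\ne j$. Since $N$ is independent of $A_i$, and separately of $B_i$, we have $\mathbb E[M_i(N_j-\rho)]=-2\xi_{ij}$. Exactness gives $\mathbb E[(X_iY_i-\rho)(X_jY_j-\rho)]=4\delta^2$. Expanding this product yields
$$\mathbb EM_iM_j+\xi_{ij}+\xi_{ji}=\delta^2 .$$
Checking the possible values of the four indicators shows that
$$|M_iM_j-N_iN_j(A_iA_j+B_iB_j)|\le A_iB_j+A_jB_i .$$
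Using the same independence once more, we obtain
$$\rho^2\,\mathbb E[A_iA_j+B_iB_j]\le\delta^2+\mathbb E[A_iB_j+A_jB_i]+|\xi_{ij}|+|\xi_{ji}| .\tag{3}$$
This proves the second claim.

Now let $H=\mathbb E[K(K-1)+L(L-1)]$. Summing (3) over $i\ne j$ and using (2) gives
$$\rho^2H\le2\,\mathbb EKL+C\lambda^{1+\gamma}.$$
Both $\Pr(K\ne0)$ and $\Pr(L\ne0)$ are at most $C\lambda$, so Lemma 2 gives
$$\mathbb EKL\le C\lambda^\gamma\,\mathbb E[K^2+L^2]\le C\lambda^\gamma(H+\lambda).$$
For small $\lambda$, the term $C\lambda^\gamma H$ can be absorbed into $\rho^2H$. Thus both $H$ and $\mathbb EKL$ are at most $C\lambda^{1+\gamma}$. ∎

#### 4.2.2 The form of the flip probabilities

The next lemma will be used twice: once for sets $J$ of bounded size, and once for $J=[n]$.

**Lemma 6.** *Let $i\in J\subseteq[n]$. Regard $a=\mathbb E[A_i|U_J]$ and $b=\mathbb E[B_i|V_J]$ as functions on the cube, and put*
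$$e=\sum_{j\in J\setminus\{i\}}\mathbb E[A_iA_j+B_iB_j]+\sum_{j\in J}\mathbb E[A_iB_j+A_jB_i].$$
*Then there is a linear form $\ell(u)=\sum_{j\in J\setminus\{i\}}\ell_ju_j$ such that*
$$r:=|\bar a_i+\bar b_i-\eta|+\|a-\bar a_i-u_i\ell\|_1+\|b-\bar b_i-u_i\ell\|_1\le C(e+\sqrt{\eta e}).$$

*Proof.* Let $h$ be a function of the coordinates in $J$, with $|h|\le1$. Exactness gives $\mathbb E[Y_ih(X)]=\rho(1-2\eta)\mathbb E[X_ih(X)]$. We also have
$$Y_i=V_i-2V_iB_i,\qquad \mathbb E[V_ih(X)]=\rho\,\mathbb E[U_ih(X)],\qquad U_i=X_i+2U_iA_i .$$
Since $X$ is uniform, these identities combine to give
$$\mathbb E[V_iB_ih(X)]-\rho\,\mathbb E[U_iA_ih(X)]=\rho\eta\,\mathbb E[U_ih(U)].$$
Replace $h(X)$ by $h(U)$ in the first term and by $h(F_iU)$ in the second. The total error is at most $2e$.

Write $a=a_0+u_ia_1$ and $b=b_0+u_ib_1$, where $a_0,a_1,b_0,b_1$ do not depend on $u_i$. Then
$$\mathbb E[V_iB_ih(U)]=\mathbb E[(\rho u_iTb_0+Tb_1)h],\qquad -\mathbb E[U_iA_ih(F_iU)]=\mathbb E[(u_ia_0-a_1)h].$$
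Taking the supremum over $h$ gives
$$\|\rho u_i(a_0+Tb_0-\eta)+Tb_1-\rho a_1\|_1\le2e .$$
Separate the parts that are odd and even in $u_i$, and repeat the argument with the parties exchanged. We find that each of
$$\begin{aligned}g_1&=a_0+Tb_0-\eta,& g_2&=b_0+Ta_0-\eta,\\ g_3&=Tb_1-\rho a_1,& g_4&=Ta_1-\rho b_1\end{aligned}$$
has $L^1$ norm at most $Ce$.

We use positivity to pass to $L^2$. Since $a,b\ge0$, we have $a\le2a_0$ and $Tb_0\ge0$. Hence $(a-2\eta)_+\le2|g_1|$, and likewise $(b-2\eta)_+\le2|g_2|$. Truncating $a$ and $b$ at $2\eta$ therefore changes them, and their means, by at most $Ce$ in $L^1$. So it suffices to prove the lemma for the truncated functions and their means.

For the truncated functions, $\|g_k\|_1\le Ce$ and $\|g_k\|_\infty\le C\eta$. Thus $\|g_k\|_2\le C\sqrt{\eta e}$ for each $k$. Elimination gives
$$(I-T^2)a_0=g_1-Tg_2,\qquad(T^2-\rho^2I)a_1=\rho g_3+Tg_4 .$$
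On degree $k$, the operator $T^2$ is multiplication by $\rho^{2k}$. Hence, up to errors of $C\sqrt{\eta e}$ in $L^2$, the function $a_0$ equals its mean and $a_1$ equals $\ell:=a_1^{=1}$. Symmetrically, $b_0$ is this close to its mean and $b_1$ to $b_1^{=1}$. Finally, $g_3^{=1}=\rho(b_1^{=1}-\ell)$ and $\mathbb Eg_1=\mathbb Ea+\mathbb Eb-\eta$. The lemma follows. ∎

#### 4.2.3 The linear forms come from quarter turns

Let $a_i=\mathbb E[A_i|U]$ and $b_i=\mathbb E[B_i|V]$.

**Lemma 7.** *Fix $0<\zeta<1$. If $\lambda$ is small enough in terms of $p$ and $\zeta$, there is an antisymmetric matrix $\Omega$ such that, for every $i$,*
$$|\bar a_i+\bar b_i-\eta|\le\zeta\eta,\qquad\sum_j|\Omega_{ij}|\le\min\{\bar a_i,\bar b_i\}+\zeta\eta,\tag{4}$$
*and*
$$\sum_i\Big(\|a_i-\bar a_i-u_i(\Omega u)_i\|_1+\|b_i-\bar b_i-u_i(\Omega u)_i\|_1\Big)\le C\zeta\lambda .\tag{5}$$

*Proof.* Put $\theta=\Phi(-3/\zeta)$ and $m=\lceil4/(\zeta\theta)\rceil$. In this proof, $o(\cdot)$ refers to $\lambda\to0$ with $p,\zeta$ fixed, uniformly in $n$, $i$ and the scheme. Note that $\eta\le\lambda$.

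Start from the antisymmetric matrix $\Omega^\circ_{ij}=\frac12\mathbb E[U_iU_j(A_i-A_j)]$. For $i\ne j$, expanding $\mathbb EX_iX_j=0$ gives
$$\mathbb E[U_iU_j(A_i+A_j)]=2\,\mathbb E[U_iU_jA_iA_j].$$
By Lemma 5, $\Omega_{ij}^\circ=\mathbb E[U_iU_jA_i]+o(\eta)$. Consequently, in every application of Lemma 6,
$$|\ell_j-\Omega^\circ_{ij}|\le r+o(\eta)\qquad\text{for } j\in J\setminus\{i\}.\tag{6}$$

*Bounded sets.* Let $|J|\le m+1$. By Lemma 5, $e\le Cm\eta^{1+\gamma}$, so $r=o(\eta)$. This gives the first part of (4). For a function of at most $m+1$ bits, the supremum norm is at most $2^{m+1}$ times the $L^1$ norm. So the two approximations in Lemma 6 hold pointwise, with error $o(\eta)$. Evaluate them at a point where $u_i\ell(u)=-\sum_j|\ell_j|$, and use $a,b\ge0$ and (6). This gives
$$\sum_{j\in J}|\Omega^\circ_{ij}|\le\min\{\bar a_i,\bar b_i\}+o(\eta)\le\eta/2+o(\eta).\tag{7}$$
Let $\Omega$ keep the entries of $\Omega^\circ$ whose absolute value exceeds $\eta/m$, and set the others to zero. It is antisymmetric. By (7), each row has fewer than $m$ nonzero entries. Applying (7) to those entries gives the second part of (4).

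*The full set.* Now take $J=[n]$, and write $e_i,r_i$ for the quantities in Lemma 6. Lemma 5 gives $\sum_ie_i\le C\lambda^{1+\gamma}$. By Cauchy–Schwarz, $\sum_ir_i\le C\lambda^{1+\gamma/2}$. Call $i$ *good* if $r_i\le\eta\lambda^{\gamma/4}$. At most $Cn\lambda^{\gamma/4}$ indices are not good. By (4), each contributes at most $C\eta$ to (5), for a total of $o(\lambda)$.

Let $i$ be good, and split its linear form as $\ell=\ell'+\ell''$, where $\ell'$ consists of the terms with $\Omega_{ij}\ne0$. By (6), $\ell'=(\Omega u)_i+o(\eta)$ pointwise, and every coefficient of $\ell''$ is at most $2\eta/m$ in absolute value.

We claim that $\|\ell''\|_2\le\zeta\eta$. Otherwise, the Berry–Esseen theorem gives
$$\Pr\big(U_i\ell''(U)\le-3\eta\big)\ge\theta-\frac2{m\zeta}\ge\frac\theta2 .$$
The signs $U_iU_j$, $j\neq i$, are independent, so $U_i\ell'(U)$ is symmetric and independent of $U_i\ell''(U)$. Also $\bar a_i\le2\eta$. Hence $\bar a_i+U_i\ell(U)\le-\eta$ with probability at least $\theta/4$. Since $a_i\ge0$, this forces $r_i\ge\theta\eta/4$, which is impossible for a good index when $\lambda$ is small.

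Each good index therefore contributes at most $2\zeta\eta+o(\eta)$ to (5). ∎

#### 4.2.4 Proof of Theorem 2

We may assume $\zeta<1$. Let $t=-\frac12\log(1-2\eta)$, so that $\eta\le t\le(1+\zeta)\eta$ for small $\lambda$. With $\Omega$ from Lemma 7, set
$$w_{ij}=\frac{2\max\{\Omega_{ij},0\}}{1+3\zeta}.$$
By (4), $W_i=2\sum_j|\Omega_{ij}|/(1+3\zeta)\le\eta\le t$. The numbers $\bar a_i-W_i/2$ and $\bar b_i-W_i/2$ are at least $-\zeta\eta$, and their sum is within $2\zeta\eta$ of $t-W_i$. We can therefore choose $\alpha_i,\beta_i\ge0$ within $C\zeta\eta$ of these two numbers, with $\alpha_i+\beta_i+W_i=t$. By Proposition 1, these rates define a flip-and-turn $(n,0,\delta)$-scheme.

In this scheme, when Alice is at $u$, she flips coordinate $i$ at rate
$$a_i^*(u)=\alpha_i+\frac{W_i}2+\frac{u_i}2\sum_{j\neq i}(w_{ij}-w_{ji})u_j=\alpha_i+\frac{W_i}2+\frac{u_i(\Omega u)_i}{1+3\zeta}.\tag{8}$$
By (4) and (5), $\sum_i\|a_i-a_i^*\|_1\le C\zeta\lambda$.

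To compare the kernels, let $\mathbf 1_x$ denote the point mass at $x$. The measure $\mathbf 1_X$ equals the signed measure
$$\mathbf 1_U+\sum_iA_i(\mathbf 1_{F_iU}-\mathbf 1_U)$$
when $K\le1$. When $K\ge2$, their $\ell^1$ distance is $2K\le2K(K-1)$. Take conditional expectations given $U$ and apply Lemma 5. It follows that $P_A(\cdot|u)$ is within $C\lambda^{1+\gamma}$, in average $\ell^1$ distance, of
$$\mathbf 1_u+\sum_ia_i(u)(\mathbf 1_{F_iu}-\mathbf 1_u).$$
The same expression with $a_i^*$ in place of $a_i$ is row $u$ of $I+G_A$. The total jump rate is at most $nt$, so that row is within $C\lambda^2$ of row $u$ of $e^{G_A}$. Hence $\operatorname{dist}(P_A,e^{G_A})\le C\zeta\lambda$ for small $\lambda$, and the same holds for Bob. Rescaling $\zeta$ proves the first assertion.

For (1), compare $G_A$ with $G'=\sum_i(\alpha_i+W_i/2)(F_i-I)$, whose exponential is a scalar kernel. The two matrices have the same diagonal. By (8), each row of $G_A-G'$ has $\ell^1$ norm at most $\sum_iW_i/2\le nt/2$. So
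$$\operatorname{dist}(e^{G_A},e^{G'})\le nt/4+C\lambda^2,$$
and likewise for Bob. Together with the first assertion, this gives $\Delta_n(0,\delta)\le(1+o(1))\lambda/4$. The paired scheme with parameter $t$ attains this value asymptotically, by the first bound of Lemma 3. ∎

## 5 Counterexample: Simulations That Are Far From Local

### 5.1 The Construction

Fix an integer $k\ge1$ and a constant $\lambda>0$. Let $n$ be large, and let $\eta=\lambda/n$. For $Z\subseteq[n]$, put $\mu(Z)=\eta^{|Z|}(1-\eta)^{n-|Z|}$.

Choose disjoint blocks $I_1,\dots,I_k\subseteq[n]$, each of size $s=2\lfloor n/(2k)\rfloor$, and signs $\omega_j$ that sum to zero on each block. Set $\omega(Z)=\prod_{j\in Z}\omega_j$ if $Z$ consists of exactly one element from each block, and $\omega(Z)=0$ otherwise.

On input $u$, Alice flips the set $Z$ with probability
$$\mu(Z)\big(1+u^{[n]}\,\omega(Z)\big),\tag{9}$$
where $u^{[n]}$ is the product of all the input bits. These numbers are nonnegative, and they sum to one because $\sum_Z\mu(Z)\omega(Z)=0$. Bob outputs $Y=V$.

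**Lemma 8.** *Let $\kappa=\rho^2/(p(1-p))$. For large $n$, this is an $\big(n,(\kappa\lambda^2/n)^k,\rho\lambda/n\big)$-scheme. If $k=1$, it is also an $(n,5\kappa\lambda^2/n,0)$-scheme.*

*Proof.* Let $P_0=\mathsf{DSBS}(p)^{\otimes n}$ and $P_1=\mathsf{DSBS}(p+\rho\eta)^{\otimes n}$. Under $P_0$, the ratios $\Lambda_j(x,y)=P_0(F_jx,y)/P_0(x,y)$ are independent, with mean $1$ and variance $\kappa$. By (9), the output law is $P_1+E$, where
$$E(x,y)=(-1)^kx^{[n]}\,\eta^k(1-\eta)^{n-k}\,P_0(x,y)\prod_{l=1}^k\sum_{j\in I_l}\omega_j\Lambda_j(x,y).$$
Under $P_0$, the $k$ sums are independent, with mean zero and variance $s\kappa$. For $n\ge2k$ it follows that
$$\sum_{x,y}\frac{E^2}{P_0}=\eta^{2k}(1-\eta)^{2n-2k}(s\kappa)^k\le(1-\eta)^n\Big(\frac{\kappa\lambda^2}n\Big)^k .$$
Since $P_1\ge(1-\eta)^nP_0$, we get $\chi^2(P_1+E\,\|\,P_1)\le(\kappa\lambda^2/n)^k$.

For $k=1$, use $P_1/P_0=\prod_j(1-\eta+\eta\Lambda_j)$. For large $n$,
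$$\chi^2(P_1+E\,\|\,P_0)\le2\big((1+\kappa\eta^2)^n-1\big)+2\kappa\lambda^2/n\le5\kappa\lambda^2/n .\qquad∎$$

**Lemma 9.** *For the kernel $P_A$ in (9) and every $d$-local kernel $Q$,*
$$\operatorname{dist}(P_A,Q)\ge\tfrac12(s\eta)^k(1-\eta)^{n-k}-\frac{(k+1)(d+1)}n .$$

*Proof.* Consider the test $U^{[n]}\omega(Z)\in[-1,1]$, where $Z=\{i:X_i\ne U_i\}$. Under $P_A$ its mean is
$$\sum_Z\mu(Z)\omega(Z)^2=(s\eta)^k(1-\eta)^{n-k}.$$
It suffices to show that its mean is at most $2(k+1)(d+1)/n$ under every deterministic $d$-local map.

For such a map, $Z=Z(u)$, and the membership of each $i$ in $Z(u)$ depends on at most $d+1$ inputs. Let $Z^\circ(u)$ consist of the $k+1$ smallest elements of $Z(u)$, or of all its elements if there are fewer. Let $J(u)$ be the set of inputs on which the memberships of these elements depend. Then $|J(u)|\le(k+1)(d+1)$.

Suppose that $u'=F_ju$ with $j\notin J(u)\cup J(u')$. Then $Z^\circ(u)\subseteq Z(u')$ and $Z^\circ(u')\subseteq Z(u)$. So either $Z(u)=Z(u')$, or both sets have more than $k$ elements. In both cases $\omega(Z(u))=\omega(Z(u'))$, and the test takes opposite values at $u$ and $u'$.

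If $u$ and $j$ are independent and uniform, then so are $u'$ and $j$. Hence $j\in J(u)\cup J(u')$ with probability at most $2(k+1)(d+1)/n$. Averaging the test over $u$ and $u'$ gives the required bound. ∎

### 5.2 Proof of Theorem 3

If $\epsilon\ge a/n$, use the construction with one block and $\lambda=\sqrt{a/(5\kappa)}$. By Lemma 8, it is an $(n,\epsilon,0)$-scheme.

If $\delta\ge a/n$ and $\epsilon\ge n^{-k}$, use $k+1$ blocks and $\lambda=a/\rho$. For large $n$, this is an $(n,\epsilon,a/n)$-scheme.

In either case, Bob adds independent noise to raise the target parameter to $p+\delta$. By data processing, this does not increase the divergence. With $k'$ blocks, the first term in Lemma 9 tends to $\frac12(\lambda/k')^{k'}e^{-\lambda}>0$. The theorem follows by taking $b$ small enough. ∎

## 6 Summary and Discussion

For fixed $0<p<1/2$, the conditions $\epsilon,\delta=o(1/n)$ of [1] are necessary as well as sufficient for every simulation to be asymptotically scalar. The worst-case distance has order $\min\{1,n\delta+\sqrt{n\epsilon}\}$. The obstruction is that a quarter turn preserves the source while changing only one bit. For exact simulation with $n\delta\to0$, it is the only obstruction to first order, and turning disjoint pairs is asymptotically extremal.

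Two questions remain in the window $\delta=a/n$ with $a$ fixed. The first is to find the limiting value of $\Delta_n(0,a/n)$. Our results describe its behavior as $a\to0$ and as $a\to\infty$, and give it up to a constant factor in between. The second is whether every exact scheme in this window is close to a mixture of signed permutations. Theorem 3 shows that this is false for every inverse polynomial divergence, but it does not cover $\epsilon=0$.
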